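# Distributed Matrix and Tensor Tiling Over All Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed array program must decide where each entry is stored and where each operation is performed. Usually every array receives a tiling from a short menu, and the resulting labeling problem is hard to approximate. We optimize instead over all balanced partitions. We treat dense programs whose subscripts are loop indices and whose dimensions are multiples of the number $p$ of processors. Let $r$ be the largest number of indices in an expression.

For the number of remote accesses we give a randomized $(2+\varepsilon)$-approximation, for programs of any length, when $\ln p=\Omega(r/\varepsilon)$ and all dimensions are $\Omega(rp/\varepsilon)$. Under the Unique Games Conjecture the constant 2 is optimal. For $r\le2$ and dimensions divisible by $2p$ we solve the problem exactly. For communication volume we obtain the ratio $O(r\log p)$ when $p$ is a power of two, the dimensions are polynomially large and loads may be doubled. For this second cost the ratio $2^{\log^{1-\varepsilon}r}$ is NP-hard.

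## 1 Introduction

Large computations in machine learning and the sciences spread their arrays over many processors. An array typically takes part in several expressions, and these may disagree about how it should be divided. Banerjee, Ding and Reeser [1] observe that the underlying problem is to partition a hypergraph whose vertices are single entries and whose edges are scalar operations. Since hypergraph partitioning is hard, they pass to a coarser problem in which each matrix is labeled *row*, *column* or *block*. They show that this too is hard, already for sums and transposes with two labels. Under the Unique Games Conjecture (UGC) [2], their reduction excludes every constant ratio.

Consider the expression $C=A+A^T$. If $A$ is stored by rows or by columns, most of it must move. If the entries $(i,j)$ and $(j,i)$ always share a processor, nothing moves. A menu can therefore miss the optimum by an unbounded factor. This brings us back to the original question: how well can one optimize over *all* partitions of the entries?

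That problem is exponentially larger than the program describing it, yet it turns out to be easier to approximate than the labeling problem. In the model defined below we prove the following.

- **The threshold is 2.** If all dimensions are at least $Np$, the number of remote accesses can be approximated in expectation within $2(1+2r/N)(1+2r/\ln p)$, with perfect balance (Theorem 7). Under UGC, for every $\varepsilon>0$ the ratio $2-\varepsilon$ is NP-hard for some fixed $r$ and all large $p$ (Theorem 8).
- **Sums are easy and products are hard.** With at most two indices per expression and dimensions divisible by $2p$, an optimum can be found in polynomial time (Theorem 1). With matrix products the problem is NP-hard (Theorem 2).
- **Reuse makes the ratio depend on $r$.** Suppose a processor pays once for an operand entry that it uses many times in an expression. There is an $O(r\log p)$-approximation if $p$ is a power of two, the dimensions are polynomially large and loads may be doubled (Theorem 9). No constant independent of $r$ is possible unless P = NP (Theorem 11).

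### 1.1 Problem Formulation

Write $[n]=\{0,\dots,n-1\}$, and let $\log$ have base 2. There are $p\ge2$ processors.

#### 1.1.1 Partitioning Schemes

Every index $i$ has an *extent* $n_i$, which is always a multiple of $p$. For a set $I$ of indices let $X_I=\prod_{i\in I}[n_i]$, with the uniform measure. A *tiling* is an arbitrary map $f:X_I\to[p]$. Its *load* is $\max_c\Pr[f=c]$, and it is *balanced* if the load is $1/p$. We put $d(f,g)=\Pr[f\ne g]$.

#### 1.1.2 Operations

A program has a set $V$ of arrays and a set $E$ of expressions. We call both *nodes* and write $m=|V|+|E|$. Each node $v$ has a nonempty index set $I_v$. The points of $X_v=X_{I_v}$ are the entries of an array or the scalar operations of an expression. The *rank* of the program is $r=\max_v|I_v|$.

An *access* $\alpha$ consists of an expression $e$, an array $A$, an extent-preserving injection $I_A\to I_e$, and a rational weight $w_\alpha\ge0$. Reads and writes are both accesses. For example, $C_{ij}=\sum_kA_{ik}B_{kj}$ has three indices and three accesses. The model includes sums, transposes, reductions, broadcasts and tensor contractions. It does not include subscripts such as $A_{i+j}$ or $A_{ii}$. All numbers are given in binary.

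When discussing one access, we identify $I_A$ with its image in $I_e$. A tiling of $A$ then becomes a function on $X_e$, and a vector indexed by $I_A$ is padded with zeros. The identification varies from access to access, which is how transposes enter.

#### 1.1.3 Cost Model

A *distribution* gives a tiling $f_v$ to every node, including the input arrays. Thus each entry has one owner and each operation is performed once. The cost is
$$\sum_\alpha w_\alpha\,d(f_e,f_A).$$
With $w_\alpha=|X_e|$, this counts the accesses made to another processor's memory. It is the Hamming cost of [1] applied to every scalar operation. Let $\mathrm{OPT}$ be the least cost of a distribution whose tilings are all balanced. Section 6 treats a second cost, which accounts for reuse.

## 2 Related Work

The nearest models are those of [1] and of the Spartan system [3]. Aligning array axes is an old compiler problem. Li and Chen [4] proved it NP-complete, and Chatterjee et al. [5] developed algorithms for it. Recently Eisenhofer et al. [6] showed that layout selection from general menus admits no finite ratio unless P = NP, and solved it on programs of bounded treewidth. These works optimize over restricted families of layouts. Symmetric layouts have been used for particular kernels, such as Cholesky factorization [7].

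Communication bounds against arbitrary partitions are known for single loop nests [8, 9]. Deinsum [10] handles several statements by enumerating ways to fuse them. Graph partitioning algorithms [11] need the entry-level graph explicitly, and their ratios grow with its size.

Our rounding adapts the correlated sampling of Kleinberg and Tardos [12]. We sample index values, as in min-wise hashing [13], so the rounding commutes with transposition. The hardness of the factor 2 starts from Manokaran et al. [14]. Section 6 uses Shearer's entropy argument [15] and Knuth's product estimator [16], in the spirit of the box theorem of Bollobás and Thomason [17]. The step that makes the constant sharp is Lemma 4, which turns an arbitrary partition into a random axis with almost no increase in distances.

## 3 Matrix Programs: An Exact Algorithm and Hardness

We use the following linear program, in which each $y_v$ is a probability vector on $I_v$:
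$$\mathrm{LP}=\min_y\ \sum_\alpha w_\alpha\cdot\tfrac12\|y_e-y_A\|_1.\tag{1}$$
An integral solution splits every node along one axis. As a relaxation of that labeling problem, (1) has an unbounded gap: for sums and transposes of matrices, $y_v=(\frac12,\frac12)$ always costs zero. As a description of unrestricted tilings in rank two, it is exact.

**Theorem 1.** *If $r\le2$ and all extents are multiples of $2p$, then $\mathrm{OPT}=(1-1/p)\,\mathrm{LP}$, and an optimal distribution can be found in polynomial time.*

*Proof.* Put $\Delta=1-1/p$. For a tiling $f$ with indices $i,j$, let $d_i$ be the minimum of $\Delta$ and the distance from $f$ to the set of balanced functions of $x_i$ alone. Define $d_j$ likewise, and set
$$y^f(i)=\frac12+\frac{d_j-d_i}{2\Delta},\qquad y^f(j)=\frac12+\frac{d_i-d_j}{2\Delta}.$$
This is a probability vector, and $\frac12\|y^f-y^g\|_1\le d(f,g)/\Delta$. Balanced functions of different coordinates are at distance exactly $\Delta$, so a balanced function of $x_i$ receives the unit vector at $i$. The definition therefore agrees with the only possible choice at one-index nodes. Applying it to an optimal distribution gives $\mathrm{LP}\le\mathrm{OPT}/\Delta$.

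For the converse we use standard half-integral rounding. Take an optimal $y$ and a uniform $\theta\in(\frac12,1)$. Replace each coordinate $t$ by $1$ if $t>\theta$, by $0$ if $t<1-\theta$, and by $\frac12$ otherwise. This map is monotone, has mean $t$, fixes $0$, and preserves probability vectors of length at most two. Hence it preserves the objective in expectation. One of its $O(m)$ outcomes is an optimal half-integral solution.

For the unit vector at $i$, use the tiling $x_i\bmod p$. For $(\frac12,\frac12)$, use the smaller of $x_i\bmod p$ and $x_j\bmod p$ when $\lfloor x_i/p\rfloor+\lfloor x_j/p\rfloor$ is even, and the larger otherwise. This tiling is symmetric in $i$ and $j$. Given the two residues, it selects each with probability $\frac12$. So it is balanced and lies at distance $\Delta/2$ from both single-axis tilings. Every access now costs exactly $\Delta$ times its term in (1). ∎

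In particular, for such extents the hard instances of [1] can be executed without communication. Hardness returns with matrix products.

**Theorem 2.** *For every fixed $p\ge2$, computing $\mathrm{OPT}$ is NP-hard for weighted programs consisting of products of $2p\times2p$ matrices and their transposes.*

*Proof.* Consider the product that contracts axis $s\in\{1,2\}$ of $A$ with axis $t$ of $B$. Give weight one to both inputs and weight zero to a fresh output. By the triangle inequality, its least cost is the probability that its two operands have different owners, attained by $f_e=f_A$. This probability is $\Delta-\langle A^s,B^t\rangle$, where
$$A^s(k,c)=\Pr[f_A=c\mid x_s=k]-1/p$$
and the inner product averages over $k$ and sums over $c$.

The functions $A^1,A^2$ are projections of $\mathbf 1[f_A=c]-1/p$ onto orthogonal subspaces. Hence $\|A^1\|^2+\|A^2\|^2\le\Delta$. Equality requires each indicator to be a function of the row plus a function of the column. A 0/1 matrix of that form has constant rows or constant columns. Since every row meets every column, equality holds exactly when $f_A$ depends on one axis.

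Given a graph $G$, create a matrix $A$ for each vertex. Add the two products of $A$ with itself that have $s=t$, with input weights $M$. The number of tilings of a matrix depends only on $p$. So $M=C_p|E(G)|$, for a suitable constant $C_p$, forces each $f_A$ to depend on one axis in every optimum.

For each edge $AB$, add the two products with $s\ne t$. Their total saving $\langle A^1,B^2\rangle+\langle A^2,B^1\rangle$ is zero if $A$ and $B$ use the same axis. Otherwise it is at most $\Delta$, with equality for the tilings $x_s\bmod p$. Thus $\mathrm{OPT}$ is a known number minus $\Delta$ times the maximum cut of $G$. ∎

## 4 Tiling as Fractional Labeling

We now show that (1) bounds the cost of arbitrary distributions in every rank. The idea is to reveal the coordinates of a random point one at a time, and to record the coordinate at which its processor becomes likely.

Fix a tiling $f$ of $X_I$ and an order $i_1,\dots,i_k$ of $I$. For $0\le j\le k$ define
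$$\mu_j^f(x)=\Pr_z\big[f(z)=f(x)\ \big|\ z_{i_1}=x_{i_1},\dots,z_{i_j}=x_{i_j}\big]>0.$$
Then $\mu^f_k=1$, and $\mu_0^f$ is at most the load of $f$. If $f$ does not depend on $i_j$, then $\mu^f_j=\mu^f_{j-1}$.

**Lemma 3.** *For all tilings $f,g$ of $X_I$ and every $j$,*
$$\mathbb E_x\Big[\mathbf 1[f(x)=g(x)]\cdot\big|\ln\mu_j^f(x)-\ln\mu_j^g(x)\big|\Big]\le2\,d(f,g).$$

*Proof.* Condition on the first $j$ coordinates. Let $a_c$ and $b_c$ be the conditional probabilities of $f=c$ and $g=c$. The event $f=g=c$ has conditional probability at most $\min(a_c,b_c)$. So the conditional expectation is at most
$$\sum_{c:\,a_cb_c>0}\min(a_c,b_c)\,\Big|\ln\frac{a_c}{b_c}\Big|\le\sum_c|a_c-b_c|,$$
where we used $\ln t\le t-1$. The last sum is at most twice the conditional probability that $f\neq g$. Now average. ∎

Fix $q>1$. Choose independently and uniformly a point $x$, an order of $I$, and $\theta\in(0,1)$. Let $j$ be the least integer with $\mu_j^f(x)\ge q^{-\theta}$. The *label* $L(f)$ is $i_j$ if $j\ge1$, and $\bot$ if $j=0$.

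**Lemma 4.** *The label has the following properties.*

1. *If $f$ has load at most $1/q$, then $L(f)\neq\bot$.*
2. *If $f$ depends only on $J\subseteq I$, then $L(f)$ equals the label of the corresponding tiling of $X_J$, computed from the restricted point and order.*
3. *With the same random choices for $f$ and $g$,*
$$\Pr[L(f)\ne L(g)]\le\Big(1+\frac{2|I|}{\ln q}\Big)\,d(f,g).$$

*Proof.* Part 1 holds because $\mu_0^f\le1/q<q^{-\theta}$. Part 2 holds because coordinates outside $J$ only repeat terms of the sequence $\mu^f_j$.

For part 3, the event $f(x)\ne g(x)$ has probability $d(f,g)$. Outside this event, the labels differ only if $q^{-\theta}$ separates $\mu_j^f(x)$ from $\mu_j^g(x)$ for some $j<|I|$. For a fixed point, order and $j$, this has probability at most $|\ln\mu_j^f(x)-\ln\mu_j^g(x)|/\ln q$. Sum over $j$ and apply Lemma 3. ∎

**Theorem 5.** *Every distribution in which all expressions have load at most $1/q$ costs at least $\mathrm{LP}/(1+2r/\ln q)$.*

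*Proof.* Let $y_v$ be the law of $L(f_v)$, with any mass on $\bot$ moved to an arbitrary index of $v$. Consider an access, and compute the labels of $f_e$ and $f_A$ on $X_e$ with the same random choices. By part 2 of Lemma 4, this gives a coupling of $y_e$ and $y_A$. Since $L(f_e)\ne\bot$, moving the mass on $\bot$ creates no new disagreement. By part 3,
$$\tfrac12\|y_e-y_A\|_1\le(1+2r/\ln q)\,d(f_e,f_A).$$
Multiply by $w_\alpha$ and sum. ∎

The bound needs little balance. For fixed $r$ it is $(1-o(1))\mathrm{LP}$ as $p\to\infty$, even if a processor may do $\sqrt p$ times its share of each expression.

## 5 A Rounding Algorithm

The usual rounding of (1) would repeatedly draw an axis and offer it to all nodes. Here that is impossible, since a chain of accesses can identify the rows of a matrix with its own columns. The *values* taken by the indices do have a consistent meaning, so we draw those. Different entries of one array may then follow different axes.

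Suppose all extents are at least $Np$, where $N$ is a positive integer. The *class* of a value $z$ is $\mathrm{cl}(z)=\lfloor z/p\rfloor\bmod N$. For a uniform $z\in[n_i]$, each class has probability at most $2/N$. The residue $z\bmod p$ is uniform and independent of the class.

> **Algorithm 1.**
> 1. Compute an optimal solution $y$ of (1).
> 2. Draw independent uniform pairs $(k_t,\theta_t)\in[N]\times(0,1)$, for $t=1,2,\dots$, until every class has been drawn with some $\theta_t<1/r$.
> 3. For a node $v$ and a point $x\in X_v$, let $Q_v(x)$ be the first nonempty set in the sequence
> $$\{\,i\in I_v:\ \mathrm{cl}(x_i)=k_t,\ y_v(i)>\theta_t\,\},\qquad t=1,2,\dots$$
> 4. Define $f_v(x)=\big(\sum_{i\in Q_v(x)}x_i\big)\bmod p$.

The output consists of $y$ and the drawn pairs. Steps 3 and 4 are the rule for evaluating the tilings. The set $Q_v(x)$ exists because some coordinate of $y_v$ is at least $1/r$.

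**Lemma 6.** *Every $f_v$ is balanced. For every access,*
$$\mathbb E\,d(f_e,f_A)\le(1+2r/N)\,\|y_e-y_A\|_1.$$

*Proof.* Fix the draws and the classes of the coordinates of $x$. This fixes $Q_v(x)$. Then $f_v(x)$ is a nonempty sum of independent uniform residues, so it is uniform.

For the second claim, fix $x\in X_e$. We may regard the sequence of draws as infinite. Padding $y_A$ with zeros does not change $Q_A(x)$. Put
$$Z=\sum_{k\in[N]}\max\{y_e(i):\mathrm{cl}(x_i)=k\},$$
where an empty maximum is zero. A single draw gives $e$ a nonempty set with probability $Z/N$. It gives different sets to $e$ and $A$ with probability at most $\|y_e-y_A\|_1/N$.

Consider the first draw at which either set is nonempty. If the two sets agree, then $f_e(x)=f_A(x)$. Hence
$$\Pr[f_e(x)\ne f_A(x)]\le\|y_e-y_A\|_1/Z.$$
Let $c_i$ be the number of coordinates of $x$ in the class of $x_i$. A maximum is at least an average, so $Z\ge\sum_iy_e(i)/c_i$. By Jensen's inequality, $1/Z\le\sum_iy_e(i)c_i$. Finally, $\mathbb E_x\,c_i\le1+2r/N$. ∎

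Lemma 6 and Theorem 5 with $q=p$ give our main result.

**Theorem 7.** *Suppose all extents are multiples of $p$ and at least $Np$. Then Algorithm 1 returns a balanced distribution of expected cost at most*
$$2\Big(1+\frac{2r}N\Big)\Big(1+\frac{2r}{\ln p}\Big)\,\mathrm{OPT}.$$
*For $0<\varepsilon\le1$, the ratio is at most $2+\varepsilon$ whenever $N\ge 10r/\varepsilon$ and $\ln p\ge10r/\varepsilon$.*

One may also require chosen accesses to be entirely local, by adding $y_e=y_A$ to (1) for each of them. Both proofs respect these constraints. If every access with $I_A\ne I_e$ is required to be local, the remaining cost is the weighted number of entries moved in retiling, and Theorem 7 applies to it.

### 5.1 Running Time Analysis

Program (1) has $O(r)$ variables and constraints per node and per access. Step 2 makes $O(rN\log(2N))$ draws in expectation, by the coupon collector bound. Only the position of $\theta_t$ relative to $1/r$ and the coordinates of $y$ matters, and this can be sampled exactly. One pass through the draws finds the owner of an entry. So constructing and evaluating the distribution take expected time polynomial in $N$ and the length of the input.

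### 5.2 Optimality of the Ratio

In *uniform labeling* we are given an edge-weighted graph and a nonempty list $D_u\subseteq[k]$ for each vertex. We choose a label from each list so as to minimize the weight of the edges whose ends differ. Under UGC, for every $\varepsilon>0$ there is a $k$ for which the ratio $2-\varepsilon$ is NP-hard. This is the theorem of [14] applied to the integrality gap $2-2/k$ of [12]. The version with assignment costs reduces to the version with lists: a cost for giving label $i$ to $u$ becomes an edge from $u$ to a new vertex with list $[k]\setminus\{i\}$.

**Theorem 8.** *Assume UGC. For every $\varepsilon>0$ there are $r$ and $p_0$ with the following property. For all fixed $p\ge p_0$ and every fixed multiple $n$ of $p$, approximating $\mathrm{OPT}$ within $2-\varepsilon$ is NP-hard on programs of rank $r$ with all extents $n$.*

*Proof.* Take an instance of uniform labeling with optimum $U$ and total edge weight $M$. We build a program of rank $r=k$ in which all injections are inclusions and all expressions have index set $[k]$.

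- For each vertex $u$, create an array $A_u$ with indices $[k]$ and an array $B_u$ with indices $D_u$. Add an expression accessing both with weight $M$.
- For each edge $uv$, add an expression accessing $A_u$ and $A_v$, each with the weight of the edge.

Given a labeling $\ell$, tile $A_u$, $B_u$ and their expression by $x_{\ell(u)}\bmod p$. Tile each edge expression like one of its operands. This shows $\mathrm{OPT}\le U$.

Conversely, view all tilings of an optimal distribution as functions on $[n]^k$. Label them with the same random choices and $q=p$. By Lemma 4, $L(f_{B_u})\in D_u$. In some outcome, the accesses whose two labels differ have total weight at most $(1+2k/\ln p)\mathrm{OPT}$.

This weight is at least $U$. Indeed, if it includes an access of a vertex expression, it is at least $M\ge U$. Otherwise the labels of the $A_u$ respect the lists, and each cut edge contributes one of its two accesses. Therefore
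$$\mathrm{OPT}\le U\le(1+2k/\ln p)\,\mathrm{OPT}.$$
Choose $k$ so that the ratio $2-\varepsilon/2$ is hard for uniform labeling, and then take $p_0$ large. ∎

## 6 A Communication Volume Problem

We close with a cost in which a fetched entry can be reused throughout an access. For an access $\alpha$ put $W_\alpha=I_e\setminus I_A$. The *fiber* $F_u\subseteq X_e$ of an entry $u\in X_A$ is the set of operations that touch it through $\alpha$. Let
$$\kappa_\alpha=\mathbb E_u\,\big|f_e(F_u)\setminus\{f_A(u)\}\big|.$$
The *volume* of a distribution is $\sum_\alpha w_\alpha\kappa_\alpha$. With $w_\alpha=|X_A|$, it counts the inputs sent out and the partial results sent back. Let $\mathrm{VOL}$ be its minimum over balanced distributions.

Write $\lambda_W(f)$ for the expected number of values that $f$ takes once the coordinates outside $W$ are fixed at random. Then
$$d(f_e,f_A)\le\kappa_\alpha,\qquad\lambda_{W_\alpha}(f_e)-1\le\kappa_\alpha.\tag{2}$$

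**Theorem 9.** *Let $p$ be a power of two, and let all extents be at least $n=13r^2p^2\ln(4pm)$. There is a randomized algorithm that, with probability at least $\frac12$, returns a distribution with all loads at most $2/p$ and volume $O(r\log p)\,\mathrm{VOL}$. Its running time is polynomial in the input length and the largest extent.*

*Proof.* Put $\ell=\log p$ and $a(W)=\sum_{i\in W}a(i)$. Let $\psi$ be the piecewise linear interpolation of $2^s-1$ at the integers. It is convex, and $2^s-1\le\psi(s)\le2(2^s-1)$ for $s\ge0$. Solve the linear program
$$\Lambda=\min\sum_\alpha w_\alpha\Big(\frac{\|a_e-a_A\|_1}{r\ell}+\psi\big(a_e(W_\alpha)\big)\Big)$$
over nonnegative vectors $a_v$ with $a_v(I_v)=\ell$.

*Lower bound.* We show $\Lambda\le28\,\mathrm{VOL}$. Let $f$ be balanced and let $x$ be uniform. Let $Y$ equal $f(x)$, except that with probability $\eta=1/(8p)$ it is replaced by a uniform processor. For a uniformly random order of the indices put
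$$b^f(i)=\mathbb E_{\text{order}}\big[H(Y\mid x_{<i})-H(Y\mid x_{\le i})\big]\ge0.$$
These numbers sum to the mutual information $J=\mathrm I(x;Y)$, which is the same for all balanced $f$. We have $J\ge\ell-h(\eta)-\eta\ell\ge\ell-\frac12$, where $h$ is the binary entropy function. Set $a^f=(\ell/J)b^f$, and note that $\ell/J\le1+1/\ell\le2$. Adding coordinates on which $f$ does not depend only pads $a^f$ with zeros.

Every conditional probability of $Y$ is at least $1/(8p^2)$. On such laws, entropy changes by at most $\log(8p^2)\le5\ell$ times the total variation distance. So replacing $f$ by $g$ changes each conditional entropy by at most $5\ell\,d(f,g)$. This gives
$$\|a^f-a^g\|_1\le20r\ell\,d(f,g).\tag{3}$$

Let $S$ be the complement of $W$. The coordinates are independent, so $\mathrm I(x_i;Y\mid x_{<i})\le \mathrm I(x_i;Y\mid x_{<i},x_S)$ for $i\in W$. The chain rule, data processing and Jensen's inequality give
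$$b^f(W)\le \mathrm I(x_W;Y\mid x_S)\le H(f(x)\mid x_S)\le\log\lambda_W(f).$$
On $[1,p]$ the function $\lambda^{1+1/\ell}$ has derivative at most 4. Hence
$$\psi(a^f(W))\le8(\lambda_W(f)-1).\tag{4}$$
Now (2), (3) and (4) give $\Lambda\le28\,\mathrm{VOL}$.

*Construction.* Take an optimal $(a_v)$ and one uniform $\theta\in[0,\frac1{2r}]$. Replace each coordinate $t$ by $\max(t-\theta,0)$, and rescale each vector to sum $\ell$. Call the result $a'_v$. The scaling factor is at most $1+1/\ell$. So for each access, with $W=W_\alpha$,
$$\|a'_e-a'_A\|_1\le4\|a_e-a_A\|_1,\qquad a'_e(W)\le a_e(W)+1,\qquad\Pr[a'_e(W)>0]\le2r\,a_e(W).$$

Let $T=\lceil p\ln(10p)\rceil$. For $1\le t\le T$ and each index value $z$, draw an independent uniform $\xi_t(z)\in[0,1]$. Define the boxes
$$B_t(a)=\{x:\ \xi_t(x_i)\le2^{-a(i)}\text{ for all }i\}.$$
Let $f_v(x)=t\bmod p$ for the least $t$ with $x\in B_t(a'_v)$, and let $f_v(x)=0$ if there is no such $t$.

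*Volume.* Fix $\theta$ and suppose first that $a'_e(W)=0$. Then $f_e$ is constant on fibers, so $\kappa_\alpha=d(f_e,f_A)$. For every $x$, even one with repeated values,
$$\Pr[x\notin B_t(b)\mid x\in B_t(a)]\le\sum_i\max(b(i)-a(i),0).$$
Considering the first $t$ at which either box contains $x$, we get $\mathbb E\kappa_\alpha\le\|a'_e-a'_A\|_1$.

Now suppose that $a'_e(W)>0$. If $u$ has distinct coordinates, a box meets $F_u$ with probability at most $2^{-a'_e(I_A)}=2^{a'_e(W)}/p$. At most an $r^2/n$ fraction of the entries have repeated coordinates. Thus
$$\mathbb E\kappa_\alpha\le1+\frac Tp\,2^{a'_e(W)}+\frac{pr^2}n=O(\ell)\,2^{a_e(W)}.$$
For $s\ge0$ we have $2^s\min(1,2rs)=O(r)\psi(s)$. Averaging over $\theta$, the expected volume is therefore $O(r\ell)\Lambda$.

*Load.* A point with distinct coordinates lies in each box with probability $1/p$. So the expected share of a node that goes to a given processor is at most
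$$\frac1{p(1-e^{-1})}+\frac1{10p}+\frac{r^2}n\le\frac{1.8}p.$$
Changing $(\xi_t(z))_t$ for one value $z$ changes this share by at most $c_z=\sum_{i:\,z<n_i}1/n_i$, and $\sum_zc_z^2\le r^2/n$. By McDiarmid's inequality [18], the share exceeds $2/p$ with probability at most $\exp(-0.08\,n/(rp)^2)\le1/(4pm)$. A union bound over nodes and processors, together with Markov's inequality for the volume, completes the proof. ∎

Unlike the constant in Theorem 7, this ratio has to grow with the rank, even when $\ln p$ is much larger than $r$. To prove this, fix an order of the indices and put $\gamma_{i_j}=\mu_j^f/\mu_{j-1}^f$.

**Lemma 10.** *For every tiling $f$ and every set $W$ of indices, $\mathbb E_x\prod_{i\in W}\gamma_i(x)\le\lambda_W(f)$.*

*Proof.* Let $\nu_c$ be the uniform measure on $f^{-1}(c)$. If $f(x)=c$, then $\gamma_i(x)=n_i\,\nu_c(x_i\mid x_{<i})$. With $u$ ranging over the settings of the coordinates outside $W$, the expectation equals
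$$\mathbb E_u\sum_c\ \sum_{x\in F_u,\ f(x)=c}\ \prod_{i\in W}\nu_c(x_i\mid x_{<i}).$$
Generate a point one coordinate at a time. Copy the coordinates outside $W$ from $u$, sample those in $W$ from $\nu_c(\cdot\mid x_{<i})$, and stop if the conditioning event is empty. The product above is the probability of generating $x$. So the innermost sum is at most 1, and it is zero unless $c$ occurs on $F_u$. ∎

In *red-blue set cover* we choose sets from a given family to cover all blue elements and as few red elements as possible. For every $\varepsilon>0$ it is NP-hard to approximate this problem within $2^{\log^{1-\varepsilon}s}$ on instances of size $s$ [19, 20].

**Theorem 11.** *For every $\varepsilon>0$, approximating $\mathrm{VOL}$ within $2^{\log^{1-\varepsilon}r}$ is NP-hard when $r$ and $p$ are part of the input. This holds for $\log p\le r^{O(1)}$, under the hypotheses of Theorem 9, and even if the algorithm may use load $2/p$.*

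*Proof.* Take a red-blue instance with optimum $R^*\ge1$. Create an index $(b,S)$ for each set $S$ and each blue $b\in S$. Let $I$ be the set of these indices and $r=|I|$. Add at least two new blue elements, each in its own singleton set, and add enough of them that there are at most $r$ red elements. Let $\star$ be the index of one new element, and let $k\le r$ be the number of blue elements.

For blue $b$ let $G_b$ be the set of indices $(b,S)$. For red $\rho$ let $W_\rho=\{(b,S):\rho\in S\}$. Let $q$ be the least power of two above $(8r^3)^re^{8r^3}$, and put $p=q^k$. Give all indices the same extent $n$, the least multiple of $p$ allowed by Theorem 9. Put $M=(r+1)n^r$. All these numbers have polynomially many bits.

Create an array $A$ and the following expressions, all with index set $I$.

- For blue $b$, the expression $e_b$ accesses $A$ with weight $M$. It also accesses a fresh array with indices $I\setminus G_b$, with weight $1/(kq)$.
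- For red $\rho$, the expression $e_\rho$ accesses $A$ with weight 1. It also accesses a fresh array with indices $I\setminus W_\rho$, with weight $M$.

Given an optimal cover, choose from it a set $S_b\ni b$ for each blue $b$. Tile $A$ and every $e_b$ by $(x_{(b,S_b)}\bmod q)_b\in[q]^k$. With any balanced tilings of their fresh arrays, the blue expressions cost at most 1 in total. If $\rho$ is uncovered, give this same tiling to $e_\rho$ and its fresh array, at no cost. Otherwise give both the tiling $x_\star\bmod p$, at cost at most 1. Hence $\mathrm{VOL}\le R^*+1\le2R^*$.

Conversely, take a distribution with loads at most $2/p$ and volume $C$. We show that $R^*\le4C$, and may assume $C\le r$. Each $\kappa_\alpha$ is a multiple of $n^{-r}$, so the accesses of weight $M$ cost nothing. Thus every $e_b$ has the tiling $f=f_A$, and the tiling $f_\rho$ of $e_\rho$ does not depend on $W_\rho$. By (2),
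$$\sum_\rho d(f,f_\rho)\le C,\qquad\lambda_{G_b}(f)\le1+kqC\le2r^2q.$$

Let $R(x)=\{\rho:f(x)\ne f_\rho(x)\}$. By Markov's inequality and Lemmas 3 and 10, each of the following fails with probability at most $\frac14$:

1. $|R(x)|\le4C$.
2. $\prod_{i\in G_b}\gamma_i(x)\le8r^3q$ for all $b$.
3. $\sum_{\rho\notin R(x)}\sum_j|\ln\mu_j^f(x)-\ln\mu_j^{f_\rho}(x)|\le8r^2$.

Fix an $x$ satisfying all three. The product of all the $\gamma_i(x)$ is $1/\mu^f_0(x)\ge q^k/2$. So condition 2 implies, for every $b$,
$$\prod_{i\in G_b}\gamma_i(x)\ge q/(8r^3)^r>e^{8r^3}.$$
Some $i=(b,S)$ therefore has $\ln\gamma_i(x)>8r^2$. If $S$ contained a red $\rho\notin R(x)$, then $f_\rho$ would not depend on $i$, and condition 3 would give $\ln\gamma_i(x)\le8r^2$. So every blue element lies in a set whose red elements all belong to $R(x)$. Hence $R^*\le4C$.

The reduction loses a factor of 8, and $r$ is polynomial in the size of the red-blue instance. Applying the cited hardness with $\varepsilon/2$ proves the theorem. ∎

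**Remark 12.** Two gaps remain. Theorems 7 and 8 do not determine the best ratio for remote accesses when $r$ is comparable to $\log p$ or larger. For volume, we do not know whether the ratio $O(r\log p)$ can be replaced by a polynomial in $r$ alone.
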